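# On the Dimension of Realizations with Variation Bounding Observability Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulse response of a discrete-time system $(A,b,c)$ has at most $k$ sign changes if $b$ has at most $k$ sign changes and the observability operator is $k$-variation bounding. We determine how many states such a certificate can require when both the realization and the bound $k$ may be chosen freely. For every $T\ge2$, we construct a stable third-order system, with rational data of $O(\log T)$ bits, whose impulse response is negative only at time $T$ and for which every certificate has at least $T$ states. This is sharp up to an additive constant, since $T+10$ states suffice. For a single sign change at time $T$, we construct a family of fourth-order systems that require $\Omega(\sqrt T)$ states. Conversely, consider any $n$-th order system with a simple, strictly dominant positive pole and no zero samples. If it has $s$ sign changes, the last at time $T$, then $T+(s+1)n$ states suffice.

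## 1 Introduction

Consider a linear time-invariant system
$$x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),$$
with $A\in\mathbb R^{N\times N}$ and $b,c^{\mathsf T}\in\mathbb R^N$. We index its impulse response from zero, $g(t):=cA^tb$. The sign changes of $g$ are the turning points of the step response, and bounding their number from the system data is a classical problem [5].

Total positivity offers an approach to this problem [7, 9, 10]. Write $g=\mathcal Ob$, where $\mathcal O$ is the observability operator. This operator is *$k$-variation bounding* ($\mathrm{VB}_k$) if it maps vectors with at most $k$ sign changes to sequences with at most $k$ sign changes. If $b$ is such a vector, the realization then certifies that $g$ has at most $k$ sign changes.

Grussler, Burghi and Sojoudi [7] obtained certificates of this kind from sign conditions on the minors of $A$. Grussler, Roth and Tong [9] removed these conditions and reduced the verification of $\mathrm{VB}_k$ to external positivity tests. For Hankel operators, the corresponding test on minors was simplified in [8]. However, the certificate depends on the realization. When it fails, one may change coordinates, add states or settle for a larger $k$. These works leave open how much can be gained in this way.

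The goal of this paper is to determine the limits of the method when all three options are allowed. We prove the following.

1. There are third-order systems with a single negative sample, at time $T$, for which the smallest certificate has between $T$ and $T+10$ states (Theorem 2). This is exponential in their bit size.
2. There are fourth-order systems with a single sign change, at time $T$, for which every certificate has $\Omega(\sqrt T)$ states (Theorem 3).
3. Given a simple, strictly dominant positive pole and no zero samples, $T+(s+1)n$ states always suffice, where $n$ is the order, $s$ the number of sign changes and $T$ the time of the last one (Proposition 4).

The term $T$ in the third statement comes from a shift register that stores the response up to its last sign change. By the first statement, this storage cannot be avoided in general.

The closest earlier lower bounds concern realizations with nonnegative $A,b,c$. Benvenuti and Farina [2] showed that third-order systems can require arbitrarily many states, and Nagy and Matolcsi [14] derived lower bounds from a late zero of the impulse response. See also [3] and, for the complexity of minimizing the dimension, [12]. These arguments rely on $A\ge0$, whereas $A$ is unconstrained here. The phenomenon also differs: by the third statement, a strictly positive response with a simple, strictly dominant pole needs no additional states in our setting.

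Our lower bounds rest on a property of variation bounding matrices (Theorem 1). Each sign change of $g$ forces the existence of a free response $h$ for which $h/g$ is monotone apart from one jump. We combine this with the fact that a short exponential sum cannot have an isolated spike far from the origin. That principle is known from Borwein and Erdélyi [4], and we use it through standard rank estimates for matrices with a large diagonal (cf. [1]).

Section 2 collects preliminaries and Section 3 states the results. Their consequences are discussed in Section 4, followed by examples in Section 5 and a conclusion in Section 6. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $(k:l):=\{k,\dots,l\}$ and $\Delta f(t):=f(t+1)-f(t)$. The entrywise product of vectors is $y\circ\psi$, and $\|M\|_\infty$ is the largest absolute row sum of $M$. The *order* and the *poles* of $g$ are the dimension and the eigenvalues of a minimal realization.

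### 2.2 Variation bounding maps

Let $S^-(u)$ count the sign changes of $u$ after its zeros are deleted, with $S^-(0):=-1$. Let $S^+(u)$ be the largest count obtainable by giving signs to the zeros. A matrix $X$ is $\mathrm{VB}_k$ if $S^-(Xu)\le k$ for all $u\ne0$ with $S^-(u)\le k$. It is $\mathrm{SVB}_k$ if even $S^+(Xu)\le k$ for all such $u$.

### 2.3 Total positivity theory

A matrix is $\mathrm{SC}_\ell$ if its $\ell$-minors are all nonnegative or all nonpositive, and $\mathrm{SSC}_\ell$ if in addition none of them vanishes. It is *(strictly) totally positive* if all its minors are nonnegative (positive). An *elementary factor* is either a positive diagonal matrix or a matrix $I+aE_{ij}$, where $a>0$, $|i-j|=1$ and $E_{ij}$ is a matrix unit. We use the following known facts.

**Proposition 1.**

1. A matrix with $\ell$ columns and rank $\ell$ is $\mathrm{VB}_{\ell-1}$ if and only if it is $\mathrm{SC}_\ell$ ([11, Ch. 5], [9, Prop. 4]).
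2. An $\mathrm{SSC}_\ell$ matrix with more than $\ell$ rows and at least $\ell$ columns is $\mathrm{SVB}_{\ell-1}$ [9, Prop. 9].
3. If $\binom{X_0}{X_1}$ has $\ell$ columns and positive $\ell$-minors, and $X_0$ is square, then $X_1S$ is strictly totally positive for some invertible $S$ ([15], [9, Lemma 3]).
4. Every square totally positive matrix is a limit of strictly totally positive matrices, and each of the latter is a product of elementary factors [6, 13, 16].

### 2.4 Observability operators and certificates

The observability operator is given by $(\mathcal Ox)(t):=cA^tx$ for $t\ge0$. Its image is invariant under the shift $f\mapsto f(\cdot+1)$.

**Definition 1.** A realization $(A,b,c)$ of $g$ is a *certificate* if, for some $k\ge0$, $\mathcal O$ is $\mathrm{VB}_k$ and $S^-(b)\le k$. The least dimension of a certificate is denoted by $\nu(g)$. The least dimension of an observable certificate with $k=S^-(g)$ and $\mathrm{SVB}_k$ operator $\mathcal O$ is denoted by $\nu^*(g)$.

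Clearly $\nu(g)\le\nu^*(g)$. Our lower bounds are for $\nu$ and our upper bounds for $\nu^*$. A certificate need not be minimal or stable. Replacing $g(t)$ by $\gamma\lambda^tg(t)$, with $\gamma\ne0$ and $\lambda>0$, changes neither quantity.

**Lemma 1.** Let $A\in\mathbb R^{N\times N}$ and $h\in\operatorname{im}\mathcal O$, and let $g$ have order $n$. For integers $t_0,a_1,\dots,a_R$ with $|a_j-a_i|\le t_0$ and a sequence $f$, let $M_{ij}:=f(t_0+a_j-a_i)$.

1. If $f$ is a linear combination of shifts of $h$, then $\operatorname{rank}M\le N$.
2. If $f$ is a linear combination of products of a shift of $g$ and a shift of $h$, then $\operatorname{rank}M\le nN$.

Indeed, $f(t)=\tilde c\tilde A^t\tilde x$, where $\tilde A$ is $A$ or its Kronecker product with a minimal state matrix of $g$. The matrix $M$ then factors, because the exponent is the sum of the nonnegative integers $a_j-\min_la_l$ and $t_0+\min_la_l-a_i$.

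Finally, a square matrix $M$ has at most $\operatorname{rank}M$ nonzero eigenvalues, so that
$$|\operatorname{tr}M|\le\operatorname{rank}(M)\,\|M\|_\infty.\tag{1}$$

## 3 Main Results

We first derive the matrix property behind all our lower bounds. It is then applied to two sign changes and to one, and complemented by an upper bound.

### 3.1 The matrix case

Let $y=(y_0,\dots,y_L)$ have no zero entries, and set $E(y):=\{i<L:y_iy_{i+1}<0\}$. The *cyclic increments* of $\psi=(\psi_0,\dots,\psi_L)$ are $d_i:=\psi_{i+1}-\psi_i$ for $i\in(0:L)$, where $\psi_{L+1}:=\psi_0$.

**Definition 2.** The vector $\psi$ is a *sawtooth* for $y$ at $e\in E(y)$ if
$$d_e=1,\qquad d_i=0\ \text{ for } i\in E(y)\setminus\{e\},\qquad d_i\le0\ \text{ for } i\notin E(y).$$

Since cyclic increments sum to zero, a sawtooth satisfies
$$\sum_{i\ne e}|d_i|=1.\tag{2}$$
After subtracting a constant, we may and do assume that $0\le\psi\le1$.

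**Theorem 1.** Let $X$ be a $\mathrm{VB}_k$ matrix with $\operatorname{rank}X>k$. Let $S^-(b)\le k$, and let $y=Xb$ have no zero entries. Then for every $e\in E(y)$ there is a sawtooth $\psi$ for $y$ at $e$ with $y\circ\psi\in\operatorname{im}X$.

The conclusion does not involve $k$, which is why a weaker bound $k$ does not help in the examples below. For observability operators, the rank assumption can be dropped.

**Proposition 2.** Let $(A,b,c)$ be a certificate for $g$ of dimension $N\le L+1$, and let $y=(g(0),\dots,g(L))$ have no zero entries. Then for every $e\in E(y)$ there is an $h\in\operatorname{im}\mathcal O$ such that $h/g$, restricted to $(0:L)$, is a sawtooth for $y$ at $e$.

This gives a lower bound that can be read off the impulse response.

**Proposition 3.** Let $g$ have order $n$ and no zeros on $(0:2T+r)$, where $T\ge0$ and $r\ge1$. If $g(T),\dots,g(T+r)$ alternate in sign, then
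$$\nu(g)\ \ge\ \frac{T+1}{2rn}\cdot\frac{|g(T)\,g(T+r)|}{\max_{t\le2T+r}g(t)^2}.$$

### 3.2 The case of two sign changes

For a suitable family, a finer argument determines the dimension up to an additive constant.

**Theorem 2.** Let $T\ge2$ be an integer, let $q=1+1/(10T^3)$, and let $\alpha$ satisfy $q^{-1}<\alpha q^T<q$. The stable third-order response
$$g(t)=2^{-t}\Big(\alpha q^t+\alpha^{-1}q^{-t}-(q+q^{-1})(-1)^{t-T}\Big)\tag{3}$$
is negative at $t=T$ and positive at all other times, and
$$T\le\nu(g)\le\nu^*(g)\le T+10.$$

The admissible $\alpha$ form a subinterval of $(0,1)$ of length at least $1/(20T^3)$. One can therefore choose $\alpha$ so that (3) has a diagonal realization with rational entries of $O(\log T)$ bits. The proof also shows that the lower bound holds for every system whose first $2T+1$ samples are sufficiently close to those of (3).

The mechanism is as follows. On $(0:2T)$, the sequence $2^tg(t)$ is almost constant when $t-T$ is odd. A sawtooth must nevertheless jump between $T-1$ and $T+1$. The certificate therefore has a free response with an abrupt step at time $T$, and producing this step takes $T$ states.

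### 3.3 The case of one sign change

Proposition 3 says little when $g$ crosses zero slowly. Even so, a single slow crossing can be expensive if a ripple is superimposed on it.

**Theorem 3.** Let $p\ge4$ be an integer, $T=6p^2$ and $g(t)=2^{-t}G(t-T)$, where
$$G(x)=T\sinh\frac{x+1/2}{T}+(-1)^x\,p\,\sin\frac{x+1/2}{2p}.$$
Then $g$ is stable, has order four, is negative for $t<T$ and positive for $t\ge T$, and
$$\frac{\sqrt T}{2300}\le\nu(g)\le\nu^*(g)\le T+8.$$

### 3.4 The upper bound

The upper bounds in both theorems are instances of the next result. The separate treatment of an initial segment is borrowed from positive realization theory [3].

**Proposition 4.** Let $g$ have order $n$, no zero samples, and a simple positive pole that exceeds all other poles in modulus. If $S^-(g)=s$ and $g(t)$ has constant sign for $t\ge T$, then
$$\nu^*(g)\le T+(s+1)n.$$

## 4 Discussion

We comment on the scope of the lower bounds.

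**I. Other tests.** The lower bounds concern the $\mathrm{VB}_k$ property itself. They apply to the certificates of [7] and [9], and to any future test for that property. By transposition, they also cover certificates based on $(A^{\mathsf T},c^{\mathsf T},b^{\mathsf T})$.

**II. Hankel operators.** The proofs use only that $\mathcal O$ is $\mathrm{VB}_k$ and has a shift-invariant image of dimension at most $N$. Suppose that $g=\mathcal Hu$, where $\mathcal H$ is a $\mathrm{VB}_k$ Hankel operator of rank $N$ and $u$ is finitely supported with $S^-(u)\le k$. Replacing $\mathcal O$ by sufficiently many columns of $\mathcal H$ gives the same lower bounds on $N$. Treating the Hankel operator without splitting it, as proposed in [9], therefore does not avoid them.

**III. Continuous time.** In (3), take $\alpha=q^{-T}$ and replace $(-1)^{t-T}$ by $\cos\pi(t-T)$. This gives a fourth-order continuous-time response with two sign changes. If it has a realization in which $x\mapsto ce^{At}x$ is $\mathrm{VB}_k$ and $S^-(b)\le k$, then $(e^A,b,c)$ is a certificate for (3). Such a realization thus has at least $T$ states.

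## 5 Illustrative Examples

The system (3) has a negative pole, a relative spectral gap of order $T^{-3}$, and many nearly vanishing samples. The following applications of Proposition 3 show that large certificates also occur without these features. We omit the stabilizing factor $2^{-t}$.

### 5.1 Example 1: arbitrary frequency

For $T\ge2$ and $\theta\in(0,\pi]$, let
$$g(t)=\cosh\frac{t-T}{T}-\cosh\Big(\frac1T\Big)\cos\theta(t-T).$$
The order is at most four, the spectral gap is of order $1/T$, and $g$ is positive except for $g(T)<0$. We have $g(T\pm1)\ge1-\cos\theta$ and $|g|\le3$ on $(0:2T)$. Proposition 3, applied at time $T-1$ with $r=2$, and Proposition 4 give
$$\frac{(1-\cos\theta)^2}{144}\,T\le\nu(g)\le T+13.$$

### 5.2 Example 2: no small samples

Let $m=\lfloor288\log(4T)\rfloor+1$. By Hoeffding's inequality and a union bound, independent uniform angles $\theta_1,\dots,\theta_m$ satisfy
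$$\Big|\frac1m\sum_{i=1}^m\cos\theta_i\tau\Big|\le\frac1{12}\qquad\text{for all }\tau\in(1:2T)$$
with positive probability. For such angles, let
$$g(t)=1-\frac2m\,e^{-(t-T)/T}\sum_{i=1}^m\cos\theta_i(t-T).$$
Then $g(T)=-1$, and all other samples lie in $[1/2,3/2]$. The order is $n\le2m+1=O(\log T)$, while Proposition 3 gives $\nu(g)\ge T/(36n)$. The smallest certificate is therefore exponentially large in the order.

## 6 Conclusion

Bounding sign changes through a variation bounding observability operator can require as many states as there are samples before the last sign change, up to an additive constant. This happens for third-order systems with two sign changes, whichever realization and bound are used. For one sign change at time $T$ and a fixed order of at least four, we have only shown that the worst case under the assumptions of Proposition 4 lies between $\Omega(\sqrt T)$ and $T+O(1)$, with the lower bound along $T=6p^2$. Closing this gap remains open.

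## Appendix

### A Proof of Theorem 1

Let $W$ be a subspace, and let $y\in W$ have no zero entries. Call $(W,y)$ *good* if for each $e\in E(y)$ there is a sawtooth $\psi$ at $e$ with $y\circ\psi\in W$.

Goodness persists when $W$ is enlarged. Since sawteeth lie in $[0,1]^{L+1}$, it also passes to limits: if the pairs $(\operatorname{im}Y_l,y_l)$ are good, $Y_l\to Y$ with $Y$ of full column rank, and $y_l\to y$ with no zero entries in $y$, then $(\operatorname{im}Y,y)$ is good.

**Step 1: elementary factors.** Let $(W,y)$ be good, let $B$ be an elementary factor, and let $y'=By$ have no zero entries. We claim that $(BW,y')$ is good.

This is clear for diagonal $B$, so let $B=I+aE_{ij}$ and $\kappa:=y_i/y_i'\notin\{0,1\}$. Then $B(y\circ\psi)=y'\circ\psi'$, where $\psi'$ agrees with $\psi$ except that
$$\psi_i'-\psi_j=\kappa(\psi_i-\psi_j).$$
Let $u$ index the increment between positions $i$ and $j$, and let $v$ index the other cyclic increment that involves position $i$. The induced map $\Phi$ on increments changes only two entries:
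$$(\Phi d)_u=\kappa d_u,\qquad(\Phi d)_v=d_v+(1-\kappa)d_u.$$

Write $E=E(y)$ and $E'=E(y')$, and let $d^e$, $e\in E$, be the increments of the given sawteeth. By (2), all their entries are at least $-1$. It suffices to find, for each $e\in E'$, a vector $z^e$ among the images of these increments under $\Phi$ with
$$z^e_e>0,\qquad z^e_l\le0\ \text{ for }l\ne e,\qquad z^e_l=0\ \text{ for }l\in E'\setminus\{e,v\}.\tag{4}$$
Indeed, if $v\in E'$, we add to each $z^e$ with $e\neq v$ the nonnegative multiple of $z^v$ that cancels its $v$-th entry. After normalization, we have the increments of the required sawteeth.

There are three cases.

- **$0<\kappa<1$.** Here $u\notin E$ and $E'=E$. Take $z^e=\Phi d^e$. As $d^e_u\le0$, only the positivity of $z^v_v$ for $v\in E$ needs checking, and $z_v^v=1+(1-\kappa)d^v_u\ge\kappa$.
- **$\kappa>1$.** Here $u\in E=E'$. Take $z^e=\Phi d^e$. For $e\ne u$ this equals $d^e$, because $d^e_u=0$. Moreover, $z^u_u=\kappa>0$ and $z^u_v<0$.
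- **$\kappa<0$.** Here $u\in E\setminus E'$, and again $\Phi d^e=d^e$ for $e\ne u$. If $v\in E$ or $v=L$, then $E'\subset E\setminus\{u\}$ and these vectors suffice. Otherwise $E'=(E\setminus\{u\})\cup\{v\}$, and we add $z^v:=\Phi d^u$. It satisfies $z^v_u=\kappa<0$ and $z^v_v=d^u_v+1-\kappa\ge-\kappa>0$.

Thus (4) holds in all cases.

**Step 2: totally positive matrices.** Let $Z$ be totally positive with $\ell$ columns and rank $\ell$, and let $Z\beta$ have no zero entries. We claim that $(\operatorname{im}Z,Z\beta)$ is good.

Let $P\in\mathbb R^{(L+1)\times\ell}$ consist of $I_\ell$ followed by copies of its last row. If $\beta'$ has no zero entries, then $(\operatorname{im}P,P\beta')$ is good, since the indicator of $\{i>e\}$ serves as the sawtooth at $e$.

Pad $Z$ with zero columns to a square matrix $(Z\ \ 0)$, so that $Z=(Z\ \ 0)P$. By Proposition 1(4), $(Z\ \ 0)$ is a limit of products $F_l$ of elementary factors. When the factors of $F_l$ are applied successively to $P\beta'$, every entry of every intermediate vector is a nonzero linear form in $\beta'$. We can therefore choose $\beta_l\to\beta$ such that none of these entries vanishes. By Step 1, $(\operatorname{im}F_lP,F_lP\beta_l)$ is good, and the claim follows in the limit.

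**Step 3: sign consistent matrices.** The claim of Step 2 extends to every $\mathrm{SC}_\ell$ matrix $Y$ with $\ell$ columns and rank $\ell$.

Multiply $Y$ from the left by strictly totally positive matrices that tend to $I$. By the Cauchy–Binet formula, the products are $\mathrm{SSC}_\ell$. After possibly negating a column, it therefore suffices to treat the case in which all $\ell$-minors of $Y$ are positive.

Let $r_1,r_2,\dots$ be the rows of $Y$, and prepend the row $\sum_{j=1}^\ell(-\varepsilon)^{j-1}r_j$. The minor formed by this row and a set $J$ of $\ell-1$ old rows equals
$$\varepsilon^{j-1}\det Y_{J\cup\{j\}}+O(\varepsilon^j),$$
where $j$ is the first index outside $J$. It is positive for small $\varepsilon>0$. After $\ell$ such extensions, Proposition 1(3) gives $\operatorname{im}Y=\operatorname{im}Z$ for a strictly totally positive $Z$, and Step 2 applies.

**Step 4: variation bounding matrices.** Let $\ell=k+1$. Approximate $b$ by a vector $b'$ without zero entries and with $S^-(b')\le k$. Choose a polynomial $\pi$ of degree at most $k$ with $\pi(i)b_i'>0$ for all $i$. The scaled Vandermonde matrix
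$$U_{ij}=\frac{b_i'}{\pi(i)}\,i^{j-1},\qquad j\in(1:\ell),$$
has positive $\ell$-minors, and $b'=U\beta$ for some $\beta$.

As $\operatorname{rank}X\ge\ell$, an arbitrarily small perturbation of $U$ keeps these minors positive and achieves $\operatorname{rank}XU=\ell$. By Proposition 1(1), $U$ is $\mathrm{VB}_k$. Hence $XU$ is $\mathrm{VB}_k$, and thus $\mathrm{SC}_\ell$. Step 3 shows that $(\operatorname{im}X,XU\beta)$ is good whenever $U\beta$ is close enough to $b$. Letting $U\beta\to b$ completes the proof. ∎

### B Proof of Proposition 2

Let $\ell=\operatorname{rank}\mathcal O$. Since $N\le L+1$, the first $L+1$ rows of $\mathcal O$ also have rank $\ell$. If $\ell>k$, we apply Theorem 1 to these rows.

Suppose that $\ell\le k$. Every $f\in\operatorname{im}\mathcal O$ equals $\mathcal Ox$ for some $x$ with at most $\ell$ nonzero entries, so $S^-(f)\le k$. All eigenvalues $\lambda$ of the shift on $\operatorname{im}\mathcal O$ must then lie in $[0,\infty)$. Otherwise, the sequence $\operatorname{Re}\lambda^t$ would belong to $\operatorname{im}\mathcal O$ and change sign infinitely often.

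For $\lambda\ge0$, the discrete Rolle theorem gives
$$S^-(f)\le S^-\big(f(\cdot+1)-\lambda f\big)+1.$$
Applying this to the $\ell$ eigenvalues in turn yields $S^-(f)\le\ell-1$ on $\operatorname{im}\mathcal O$. Hence $\mathcal O$ is $\mathrm{VB}_{\ell-1}$, and $g=\mathcal Ox$ for some $x$ with $S^-(x)\le\ell-1$. Theorem 1 now applies with $\ell-1$ in place of $k$. ∎

### C Proof of Proposition 3

Consider a certificate of dimension $N$, and let $L=2T+r$. We may assume that $N\le L+1$, since the claim is otherwise trivial. Take $h$ and $\psi=h/g$ from Proposition 2 with $e=T$, and set
$$f(t):=g(t)h(t+r)-g(t+r)h(t).$$
For $t\le2T$ we have $f(t)=g(t)g(t+r)\big(\psi(t+r)-\psi(t)\big)$.

Let $M_{ij}=f(T+rj-ri)$ for $i,j\in(0:\lfloor T/r\rfloor)$. This matrix has size at least $(T+1)/r$. Its diagonal entries equal $g(T)g(T+r)$, because $d_T=1$ and $d_{T+1}=\dots=d_{T+r-1}=0$. Each increment of $\psi$ occurs at most once in a row of $M$, so (2) gives
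$$\|M\|_\infty\le2\max_{t\le L}g(t)^2.$$
The claim follows from (1) and Lemma 1(2). ∎

### D Proof of Theorem 2

Let $\delta=\log q$, and write $\alpha q^T=e^{\delta\xi}$ with $|\xi|<1$. After multiplication by $2^t/4$, the response becomes
$$g(t)=\tfrac12\big(\cosh\delta(t-T+\xi)-(-1)^{t-T}\cosh\delta\big).$$
This shows the stated sign pattern. Proposition 4, applied with $s=2$, $n=3$ and $T+1$ in place of $T$, gives the upper bound.

On $(0:2T)$, both hyperbolic cosines lie in $[1,1+\eta]$, where $\eta:=\delta^2(T+1)^2\le1/(25T^4)$. Hence $g(t)$ is within $\eta$ of $1$ for odd $t-T$, and within $\eta$ of $0$ for even $t-T$.

Consider a certificate of dimension $N$, where we may assume that $N\le2T+1$. Take $h$ and $\psi=h/g$ from Proposition 2 with $L=2T$ and $e=T-1$. Then $d_{T-1}=1$ and $d_T=0$. For $|a|<T$, let
$$w(a):=h(T+a+1)-h(T+a-1).$$
Put $p_a:=|d_{T+a-1}|+|d_{T+a}|$ for even $a\ne0$, and $p_a:=0$ otherwise. By (2), $\sum_ap_a\le1$. Since $0\le\psi\le1$, the matrix $M=(w(j-i))_{i,j\in(1:T)}$ has the form
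$$M=I-Q+D,\qquad Q_{ij}=p_{j-i},\qquad|D_{ij}|\le2\eta.$$

We show that $M$ is invertible. After a transposition if necessary, $\sum_aap_a\ge0$. Let $v_i:=9T^2-(i+T)^2$, which is at least $1$ for $i\in(2-T:2T-1)$. For $i\in(1:T)$, using $p_0=0$, we get
$$\sum_{j=1}^TQ_{ij}v_j\le\sum_ap_av_{i+a}=\sum_ap_a\big(v_i-2a(i+T)-a^2\big)\le v_i-1.$$
Moreover, $\sum_j|D_{ij}|v_j\le18\eta T^3<1$. Thus $Q-D$ has norm less than one in the maximum norm with weights $1/v_i$, and $M$ is invertible. Lemma 1(1) gives $N\ge\operatorname{rank}M=T$. ∎

### E Proof of Theorem 3

The first term of $G(x)$ has modulus at least $|x+1/2|$, and the second at most half of that. This gives the sign pattern. The poles are $e^{\pm1/T}/2$ and $-e^{\pm\mathrm i/(2p)}/2$, so the upper bound follows from Proposition 4.

Drop the factor $2^{-t}$, and consider a certificate of dimension $N$, where we may assume that $N\le2T+1$. Apply Proposition 2 with $L=2T$ and $e=T-1$. In the variable $x=t-T$, we obtain a free response $H$ with $H=G\psi$ on $(-T:T)$. The cyclic increments $d(x)$ of $\psi$ satisfy $d(-1)=1$ and $d(x)\le0$ otherwise.

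**The central window.** Let $x_-=-2p-1$ and $x_+=2p$. As the cyclic increments sum to zero,
$$m:=\psi(x_+)-\psi(x_-)=\sum_{x\notin(x_-:\,x_+-1)}|d(x)|.\tag{5}$$
If $m=0$, then $H-\psi(x_-)G$ is a nonzero free response whose first $T-2p$ samples vanish. The Cayley–Hamilton theorem gives $N>T-2p$, and we are done. Assume from now on that $m>0$.

For $|x|\le T-3p$, we have
$$\Delta G(x)=\omega(x)-(-1)^xp\Big(\sin\frac{x+1/2}{2p}+\sin\frac{x+3/2}{2p}\Big),\qquad1\le\omega(x)\le2.$$
In this range, $|\Delta G|\le3p$ and $|G|\le T\sinh1+p\le8p^2$. At $x_\pm$, the arguments of the sines have sign $\pm$ and moduli in $[15/16,19/16]$, where the sine exceeds $0.8$. As $x_+$ is even and $x_-$ is odd,
$$\Delta G(x_\pm)\le2-1.6p\le-p.\tag{6}$$

**A sequence with a spike.** For $|a|\le T-5p-1$, define
$$w(a):=\Delta G(x_-+a)\,\Delta H(x_++a)-\Delta G(x_++a)\,\Delta H(x_-+a).$$
Inserting $\Delta H(x)=\Delta G(x)\psi(x)+G(x+1)d(x)$ gives
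$$\begin{aligned}
w(a)={}&\Delta G(x_-+a)\,\Delta G(x_++a)\,\big(\psi(x_++a)-\psi(x_-+a)\big)\\
&+\Delta G(x_-+a)\,G(x_++a+1)\,d(x_++a)\\
&-\Delta G(x_++a)\,G(x_-+a+1)\,d(x_-+a).
\end{aligned}\tag{7}$$
At $a=0$, the last two terms are nonnegative, by (6), $d(x_\pm)\le0$ and $G(x_-+1)<0<G(x_++1)$. Therefore
$$w(0)\ge p^2m.$$

**Sampling.** Let $a_i=6pi+\xi_i$ for $i\in(1:p)$, where the $\xi_i$ are independent and uniform on $(0:p-1)$. For $i\neq j$,
$$5p+1\le|a_j-a_i|\le T-5p-1.$$
Set $M_{ij}=w(a_j-a_i)$ and fix a row $i$. The translates of $(x_-:x_+)$ by $a_j-a_i$, $j\in(1:p)$, are pairwise disjoint, and $j=i$ gives the central window. By (5), the first term of (7) contributes at most $9p^2m$ to $\sum_{j\ne i}|M_{ij}|$.

Given $\xi_i$, the differences $a_j-a_i$ with $j\ne i$ are uniform on pairwise disjoint sets of $p$ integers. Hence, again by (5),
$$\mathbb E\sum_{j\ne i}|d(x_\pm+a_j-a_i)|\le\frac mp$$
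for either sign. Altogether,
$$\mathbb E\sum_{j\ne i}|M_{ij}|\le9p^2m+2\cdot3p\cdot8p^2\cdot\frac mp=57p^2m\le57\,w(0).$$

Fix an outcome in which the moduli of all off-diagonal entries sum to at most $57p\,w(0)$. At least $p/2$ rows then have an off-diagonal sum of at most $114\,w(0)$. Applying (1) to the corresponding principal submatrix gives $\operatorname{rank}M\ge p/230$. By Lemma 1(2), $\operatorname{rank}M\le4N$. Thus $N\ge p/920\ge\sqrt T/2300$. ∎

### F Proof of Proposition 4

After rescaling, $g(t)=1+O(\rho^t)$ for some $\rho\in(0,1)$. In particular, $g$ is bounded below by a positive constant on $t\ge T$. Fix $\mu\in(0,1)$ with $\mu^s>\rho$.

**Step 1: $s+1$ sequences.** Let $P$ be the monic polynomial of degree $s$ that has the root $t+1/2$ whenever $g(t)g(t+1)<0$. Then $g(t)/P(t)>0$ for all $t\geq0$. For $K>0$, define $f_0=g$ and, for $j\in(1:s)$,
$$f_j(t)=\begin{cases}K^j\,t^{s-j}\,g(t)/P(t),&t<T,\\ \mu^{jt}g(t),&t\ge T,\end{cases}$$
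where $0^0=1$. We claim that for large $K$ there is a $\gamma>0$ with
$$(-1)^{s(s+1)/2}\det\big(f_j(t_l)\big)_{l,j=0}^s\ \ge\ \gamma\prod_{l=0}^s\mu^{(s-l)t_l}\tag{8}$$
for all $t_0<\dots<t_s$.

Divide the rows by $g(t)/P(t)$ or by $g(t)$, respectively. These factors are bounded below by a positive constant. The rows become
$$\big(P(t),Kt^{s-1},\dots,K^s\big)\quad(t<T),\qquad\big(1,\mu^t,\dots,\mu^{st}\big)\quad(t\ge T).$$
Let $r$ be the number of times $t_l$ below $T$. If $r=s+1$, the determinant is a power of $K$ times $\prod_{l<l'}(t_l-t_{l'})$. It has the required sign, and there are only finitely many such cases.

If $r\le s$, expand along the first $r$ rows. The highest power of $K$ comes from the last $r$ columns. Its coefficient is
$$(-1)^{r(s+1-r)}\prod_{l<l'<r}(t_l-t_{l'})\cdot V,\qquad V:=\prod_{r\le l<l'}(\mu^{t_{l'}}-\mu^{t_l}),$$
which has sign $(-1)^{s(s+1)/2}$. Every maximal minor of the remaining rows is an alternating polynomial in the numbers $\mu^{t_l}\in(0,1]$, and hence equals $V$ times a bounded factor. For large $K$, the leading term therefore dominates, uniformly in the $t_l$. Finally, $|\mu^{t_{l'}}-\mu^{t_l}|\ge(1-\mu)\mu^{t_l}$ for $l<l'$, and (8) follows.

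**Step 2: completion to a realization.** Let $\mathcal V$ be spanned by the unit pulses at the times $t<T$ and by the sequences $\mu^{jt}g(t+i)$, for $j\in(0:s)$ and $i\in(0:n-1)$. This space is shift-invariant, contains every $f_j$, and has dimension $N\le T+(s+1)n$.

Each generator is either $O(\rho^t)$ or differs from some $f_j$ by $O(\rho^t)$. We can therefore complete $f_0,\dots,f_s$ to a basis of $\mathcal V$ by sequences $v_{s+2},\dots,v_N$ that are $O(\rho^t)$. Put $v_1=\dots=v_{s+1}=0$ and
$$F_i:=\sum_{j=0}^s(i-1)^jf_j+\varepsilon v_i,\qquad i\in(1:N).$$
For $\varepsilon>0$, this is a basis of $\mathcal V$ with $F_1=g$.

Expand an $(s+1)$-minor of $(F_i(t))$ by multilinearity. The part without $\varepsilon$ is the determinant in (8), multiplied by a positive integer Vandermonde determinant. Every other nonzero term is $O(\varepsilon)$ times a determinant with distinct columns taken from the $f_j$ and the $v_i$.

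Now $f_j=O(\mu^{jt})$, and each $v_i$ is $O(\mu^{jt})$ for every $j\le s$. The columns of such a determinant can thus be bounded by constant multiples of $\mu^{jt}$, with each $j\in(0:s)$ used once. By the rearrangement inequality, the determinant is $O\big(\prod_l\mu^{(s-l)t_l}\big)$, uniformly in the $t_l$. Comparison with (8) shows that $(F_i(t))$ is $\mathrm{SSC}_{s+1}$ for small $\varepsilon$. By Proposition 1(2), applied to its finite sections, it is $\mathrm{SVB}_s$.

Let $A$ represent the shift in the basis $F_1,\dots,F_N$, let $c=(F_1(0),\dots,F_N(0))$, and let $b$ be the first unit vector. Then $\mathcal O=(F_i(t))$ has full column rank, $\mathcal Ob=g$ and $S^-(b)=0$. ∎

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

[2] L. Benvenuti and L. Farina. An example of how positivity may force realizations of "large" dimension. *Systems Control Lett.* 36, 1999.

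[3] L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49, 2004.

[4] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.

[5] M. El-Khoury, O. D. Crisalle and R. Longchamp. Discrete transfer-function zeros and step-response extrema. *Proc. IFAC World Congress*, 1993.

[6] S. M. Fallat and C. R. Johnson. *Totally Nonnegative Matrices*. Princeton University Press, 2011.

[7] C. Grussler, T. B. Burghi and S. Sojoudi. Internally Hankel $k$-positive systems. *SIAM J. Control Optim.* 60, 2022. arXiv:2103.06962.

[8] C. Grussler and T. Damm. Efficient $k$-sign consistency verification of Hankel matrices via Schur polynomials. arXiv:2602.08122.

[9] C. Grussler, C. Roth and K. Tong. On system operators with variation bounding properties. arXiv:2409.20275, version of February 2026.

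[10] C. Grussler and R. Sepulchre. Variation diminishing linear time-invariant systems. *Automatica* 136, 2022.

[11] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[12] Z. Liu. The complexity of minimal positive realization. arXiv:2610.27962.

[13] C. Loewner. On totally positive matrices. *Math. Z.* 63, 1955.

[14] B. Nagy and M. Matolcsi. A lowerbound on the dimension of positive realizations. *IEEE Trans. Circuits Syst. I* 50(6):782–784, 2003.

[15] J. M. Peña. Matrices with sign consistency of a given order. *SIAM J. Matrix Anal. Appl.* 16, 1995.

[16] A. M. Whitney. A reduction theorem for totally positive matrices. *J. Analyse Math.* 2, 1952.
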